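# Almost Sure Divergence of the Natural Actor-Critic Algorithm and a Sharp Damping Threshold for Its Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental natural actor-critic algorithms precondition each actor step with the inverse of a running estimate of the Fisher information matrix. Existing analyses assume that this inverse stays bounded, which is false for a softmax policy that approaches a deterministic optimum. We analyse the algorithm without this assumption, under the long-run average cost criterion, with a tabular TD(0) critic and one Markovian trajectory. We show that it fails to converge to the optimal policy **with probability one** on every generic ergodic problem with two actions per state, once the costs carry any amount of Gaussian noise. The same holds for the constrained natural actor-critic algorithm with slack constraints. We then find how much damping removes the failure. Let the actor step-size be of order $n^{-\sigma}$, and add a multiple of $n^{-\kappa}I$ to the Fisher estimate. If $\kappa<\sigma$, then for any number of actions the last iterate converges almost surely to the global optimum, with optimality gap of exact order $n^{-(1-\sigma+\kappa)}$. The threshold $\kappa=\sigma$ is sharp.

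## 1 Introduction

Natural gradients are a standard way to speed up actor-critic algorithms, for both ordinary and constrained Markov decision processes (MDPs). The Fisher matrix depends on the unknown stationary distribution, so it has to be estimated. The classical estimate is an exponential average $G(n)$ of outer products of the observed scores $\psi_n$ (Amari et al., 2000; Bhatnagar et al., 2009).

Panda and Bhatnagar (2024) use this estimate in their constrained natural actor-critic (C-NAC) algorithm and bound the number of samples needed to reach a stationary point. They control $G(n)^{-1}$ through their Assumption 5(c), which requires each $\psi_n\psi_n^\top$ to be uniformly positive definite. A rank-one matrix can be positive definite only in dimension one. Assuming instead that the true Fisher matrix is uniformly nondegenerate does not help, because for softmax policies it tends to zero as the policy becomes deterministic. Success of the algorithm is therefore incompatible with the hypothesis under which it has been analysed.

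This paper determines what the algorithm does as the Fisher matrix degenerates. We allow the usual practical safeguard, a damping term $\lambda(n)I$ with $\lambda(n)\asymp n^{-\kappa}$. The undamped algorithm is the case $\kappa=\infty$.

**Table 1: Results for on-policy natural gradient algorithms.**

| Reference | Fisher matrix | Critic | Conclusion |
|---|---|---|---|
| Bhatnagar et al. (2009) | estimated, inverse assumed bounded | TD | local convergence, projected actor |
| Panda and Bhatnagar (2024) | estimated, inverse bounded by assumption | TD | stationarity in $\tilde O(\epsilon^{-2.5})$ samples |
| Mei et al. (2022) | exact | exact values | global convergence |
| This work, $\kappa<\sigma$ | estimated, no assumption | TD | global convergence at rate $n^{-(1-\sigma+\kappa)}$ |
| This work, $\kappa$ just above $\sigma$, or $\kappa=\infty$ | estimated, no assumption | TD | almost sure failure |

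The main contributions are as follows.

*(a)* We prove that the undamped algorithm leaves a fixed neighbourhood of the optimal policy infinitely often, with probability one (Theorem 2). Small step-size constants, small noise and a good initial policy do not prevent this.

*(b)* We prove almost sure global convergence, with the exact rate, whenever the damping decays more slowly than the actor step-size (Theorem 1). The rate exponent can be taken arbitrarily close to one. No forced exploration, entropy term or projection of the actor is used.

*(c)* We prove that this condition on the damping is sharp (Theorem 3 and Corollary 1). The threshold is set by the actor step-size, rather than by the step-size of the Fisher estimate.

*(d)* We show that C-NAC inherits the failure even when no constraint is binding (Corollary 2).

**Notation:** The positive constants $c,C$ depend only on the problem and on the constants of the algorithm, and may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$, and $\|x\|_P^2=x^\top Px$. "Eventually" means almost surely for all sufficiently large times.

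## 2 Related Work

Natural policy gradients were introduced by Kakade (2001). Bhatnagar et al. (2009) analysed incremental natural actor-critic algorithms with the actor projected onto a compact set. We study the unprojected recursion of Panda and Bhatnagar (2024), whose Fisher assumption is retained in Panda and Bhatnagar (2025). Global results for general parameterizations also commonly assume a nondegenerate Fisher matrix; see Mondal and Aggarwal (2026). Martens (2020) discusses damping in practice.

Chung et al. (2021) and Mei et al. (2021) showed that on-policy natural policy gradient can commit to a wrong action with positive probability. Mei et al. (2022) showed that an exact value baseline restores almost sure convergence. These works use the exact Fisher matrix. The failure found here comes from estimating that matrix, and it occurs despite an asymptotically exact critic. Reddi et al. (2018) showed that exponential forgetting in a preconditioner can defeat Adam, by a different mechanism.

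Agarwal et al. (2021) proved global convergence of unpreconditioned softmax policy gradient with exact gradients, and Mei et al. (2023) treated stochastic bandits. The last step of our proof of Theorem 1 uses their idea that the sum of the logits is conserved. Hamza and Chen (2026) give an $\tilde O(\epsilon^{-2})$ last-iterate bound for a single-loop actor-critic algorithm. Singh et al. (2026) give an almost sure $O(\log n/n)$ rate for a projected actor-critic algorithm, relative to the best policy in the projected class. To our knowledge, no earlier work proves either global convergence or almost sure divergence for the recursively estimated Fisher matrix.

We also use the log-determinant argument for sums of leverages (Lai and Wei, 1982) and the exponential supermartingale of Freedman (1975).

## 3 Preliminaries

### 3.1 The Markov Decision Process

The state space $S$ and the action sets $\mathcal A(s)$ are finite, with $|\mathcal A(s)|\ge2$. At time $n$, action $i_n$ is taken in state $s_n$ and the cost
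$$q(n)=q^\circ(n)+\varsigma\zeta_n$$
is observed. Given the past, the law of $(q^\circ(n),s_{n+1})\in[0,1]\times S$ depends only on $(s_n,i_n)$. The $\zeta_n$ are independent standard Gaussian variables, and $\varsigma\ge0$. The case $\varsigma=0$ is that of bounded costs.

Policies are tabular softmax: $\pi_\theta(i|s)\propto e^{\theta(s,i)}$. We normalize $\sum_i\theta(s,i)=0$ and write $\pi_n=\pi_{\theta_n}$. The score $\psi_n=\nabla\log\pi_n(i_n|s_n)$ equals $e_{i_n}-\pi_n(\cdot|s_n)$ in the block of $s_n$ and is zero elsewhere.

### 3.2 The Objective and Lagrange Relaxation

The aim is to minimize the long-run average cost $J(\pi)$, whose minimum is $J^*$. Let $\mu_\pi$ be the stationary distribution of $\pi$. Let $V^\pi$ be its differential value function, normalized to vanish at a reference state $s^\circ$. The advantage is
$$A^\pi(s,i)=\mathbb E\big[q(n)-J(\pi)+V^\pi(s_{n+1})-V^\pi(s)\mid s_n=s,\ i_n=i\big].$$

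A constrained MDP has further bounded costs $h_l(n)$, whose long-run averages must satisfy $J_l(\pi)\le\alpha_l$. For a fixed multiplier $\gamma$, the relaxed problem is an MDP with cost $q(n)+\sum_l\gamma_l(h_l(n)-\alpha_l)$. Our theorems apply to it after rescaling.

### 3.3 The Natural Actor-Critic Algorithm

**Algorithm 1.** Input $\theta_0$, $v_0$, $L_0$, and $G(0)$ equal to a positive multiple of $I$. For $n\ge0$:

1. Sample $i_n\sim\pi_n(\cdot|s_n)$ and observe $q(n)$ and $s_{n+1}$.
2. $\delta_n=q(n)-L_n+v_n(s_{n+1})-v_n(s_n)$.
3. $L_{n+1}=L_n+a(n)(q(n)-L_n)$.
4. $v_{n+1}=\Gamma(v_n+a(n)\delta_ne_{s_n})$.
5. $\theta_{n+1}=\theta_n-b(n)\,\delta_n\,(G(n)+\lambda(n)I)^{-1}\psi_n$.
6. $G(n+1)=(1-a(n))G(n)+a(n)\psi_n\psi_n^\top$.

Here $\Gamma$ projects onto $\{v:v(s^\circ)=0,\ \|v\|_\infty\le U_v\}$, where $U_v>\max_\pi\|V^\pi\|_\infty$.

C-NAC uses the relaxed cost in steps 2 and 3. It averages $h_l(n)$ into an estimate $U_l(n)$ as in step 3. It updates $\gamma_l$ by adding $c(n)(U_l(n)-\alpha_l)$ and clipping to $[0,M]$, where $\sum_nc(n)=\infty$. With $\lambda\equiv0$, this is Algorithm 2 of Panda and Bhatnagar (2024) for tabular features, with the actor's sign chosen for minimization.

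## 4 Convergence Results

### 4.1 Assumptions and Basic Results

**Assumption 1.** Every deterministic stationary policy induces an irreducible chain.

**Assumption 2.** $A^f(s,i)\ne0$ for every deterministic policy $f$ and every $i\ne f(s)$.

Assumption 2 excludes only finitely many hyperplanes of mean costs. It implies that the optimal policy $\pi^*$ is unique and deterministic. The identity
$$J(\pi')-J(\pi)=\sum_{s,i}\mu_{\pi'}(s)\pi'(i|s)A^\pi(s,i)\tag{1}$$
then gives $J(\pi)-J^*\asymp\|\pi-\pi^*\|$.

We take $a(n)=c_a(1+n)^{-\omega}$, $b(n)=c_b(1+n)^{-\sigma}$ and $\lambda(n)=c_\lambda(1+n)^{-\kappa}$. The constants $c_a\in(0,1)$ and $c_b,c_\lambda>0$ are arbitrary, and $\kappa=\infty$ means $\lambda\equiv0$. Throughout,
$$0<\omega<\sigma<\min(2\omega,1).$$
This includes the choice $(\omega,\sigma)=(0.4,0.6)$ of Panda and Bhatnagar (2024), and all choices with $1/2\le\omega<\sigma<1$.

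### 4.2 Convergence with Sufficient Damping

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\varsigma\ge0$, and let $0\le\kappa<\sigma$. From any initialization, $\pi_n\to\pi^*$ almost surely, and eventually*
$$J(\pi_n)-J^*\asymp\frac{\lambda(n)}{n\,b(n)}\asymp n^{-(1-\sigma+\kappa)}.$$

**Remark 1.** Constant damping gives only the rate $n^{-(1-\sigma)}$, while $\kappa$ close to $\sigma$ gives nearly $1/n$. The result is asymptotic and instance-dependent. We do not bound the random time from which it holds.

### 4.3 Divergence with No or Insufficient Damping

**Theorem 2.** *Let Assumptions 1 and 2 hold, let every state have two actions, and let $\varsigma>0$. There is an $\epsilon_*>0$ such that, for $\lambda\equiv0$ and any initialization,*
$$\limsup_{n\to\infty}J(\pi_n)\ge J^*+\epsilon_*\qquad\text{almost surely.}\tag{2}$$

**Theorem 3.** *Consider the problems of Theorem 2.*

*(i) If $\sigma<\kappa\le\sigma+\min(1/2,1-\omega)$, then (2) holds.*

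*(ii) Let $\omega<1/2$ and $\sigma+1/2<\kappa<\infty$, and let there be a single state. If $\pi_0$ is close enough to the worse action, then with positive probability that action is played forever and its probability tends to one.*

Theorems 1–3 together give the threshold.

**Corollary 1.** *Let $\omega<1/2$ and $\kappa\in[0,\infty]\setminus\{\sigma\}$. Algorithm 1 converges almost surely to $\pi^*$, from every initialization and on every problem satisfying Assumptions 1 and 2, if and only if $\kappa<\sigma$.*

**Corollary 2.** *Add to the problem of Theorem 2 any constraints with $J_l(\pi^*)<\alpha_l$ for all $l$. Then C-NAC converges to the solution $\pi^*$ of the constrained problem with probability zero.*

### 4.4 Proof Sketch for Theorem 1

When $\kappa>\omega$, an action may go unsampled for longer than the memory of $G(n)$. The preconditioner then need not approximate the inverse of the damped Fisher matrix. A determinant inequality shows that large leverages are nonetheless rare, and this makes $J$ a Lyapunov function. Hence $\pi_n$ converges to a deterministic policy. Near that policy, the distance travelled is bounded by the decrease in $J$, which gives the rate. At that rate the algorithm agrees, up to summable errors, with plain policy gradient with step-size $b(n)/\lambda(n)$. This excludes suboptimal limits.

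### 4.5 Proof Sketch for Theorems 2 and 3

Suppose that the policy stays near $\pi^*$. Then bad actions become so rare that $G(n)$ forgets them, and one further sample of a bad action can overturn the policy. Under the damping of Theorem 3(i), such samples keep occurring.

Without damping, the bad action might never be sampled again. In that case $G(n)^{-1}$ grows exponentially and amplifies the noise of the *optimal* action. Both the curvature of the softmax and the feedback through the critic oppose this amplification. A convex test function, adapted to the $\sqrt{a(n)}$ size of the critic error, shows that the amplification prevails.

## 5 Conclusions

The assumption of a bounded inverse Fisher estimate hides an instability that occurs with probability one. Damping that decays more slowly than the actor step-size removes it and gives global convergence of the last iterate. Faster decay does not.

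Several cases remain open: the critical exponent $\kappa=\sigma$, divergence with bounded noise or more than two actions, and an analogue of Theorem 1 with a moving multiplier or function approximation.

## References

- Agarwal, Kakade, Lee, Mahajan (2021). On the theory of policy gradient methods. *JMLR*.
- Amari, Park, Fukumizu (2000). Adaptive method of realizing natural gradient learning for multilayer perceptrons. *Neural Computation*.
- Bhatnagar, Sutton, Ghavamzadeh, Lee (2009). Natural actor-critic algorithms. *Automatica*.
- Chung, Thomas, Machado, Le Roux (2021). Beyond variance reduction: understanding the true impact of baselines on policy optimization. *ICML*.
- Freedman (1975). On tail probabilities for martingales. *Annals of Probability*.
- Hamza, Chen (2026). Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.
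- Kakade (2001). A natural policy gradient. *NeurIPS*.
- Lai, Wei (1982). Least squares estimates in stochastic regression models. *Annals of Statistics*.
- Martens (2020). New insights and perspectives on the natural gradient method. *JMLR*.
- Mei et al. (2021). Understanding the effect of stochasticity in policy optimization. *NeurIPS*.
- Mei et al. (2022). The role of baselines in policy gradient optimization. *NeurIPS*.
- Mei et al. (2023). Stochastic gradient succeeds for bandits. *ICML*.
- Mondal, Aggarwal (2026). Last-iterate convergence of general parameterized policies in constrained MDPs. *TMLR*.
- Panda, Bhatnagar (2024). Finite-time analysis of three-timescale constrained actor-critic and constrained natural actor-critic algorithms. *UAI*.
- Panda, Bhatnagar (2025). Improving sample complexity of critic-actor algorithms. arXiv:2510.04189.
- Reddi, Kale, Kumar (2018). On the convergence of Adam and beyond. *ICLR*.
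- Singh, Borkar, Moulines (2026). Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791.

# Appendix

## A Preliminaries

Let $\mathcal F_k$ be the history up to the observation of $s_k$, and let $\mathbb E_k$ be the corresponding conditional expectation. From now on, $I$ denotes an integer interval in $[n/4,4n]$, except where it is clearly the identity matrix. On this range the step-sizes and the damping vary by bounded factors, and we often write just $a,b,\lambda$. Put $W=\lceil a(n)^{-1}\log^2n\rceil$. The ratios $b/a$, $a^2/b$ and $1/(nb)$ all decay polynomially.

Gaussian tail bounds show that eventually $|\zeta_n|\le3\sqrt{\log n}$ and $|L_n|\le2$. Hence eventually $|\delta_n|\le C\sqrt{\log n}$.

**Lemma 1.** *For each $n$, take polynomially many sequences $(Z_k)$, each with a deterministic $t>0$, such that $Z_k$ is $\mathcal F_{k+1}$-measurable and $|Z_k|\le1/t$. Eventually, for all these sequences and all $I$,*
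$$\Big|\sum_I(Z_k-\mathbb E_kZ_k)\Big|\le t\sum_I\mathbb E_kZ_k^2+\frac{C\log n}t .$$
*If $Z_k\ge0$, each of $\sum_IZ_k$ and $\sum_I\mathbb E_kZ_k$ is at most twice the other plus $Ct^{-1}\log n$.*

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the processes $\exp(\pm t\sum(Z_k-\mathbb E_kZ_k)-t^2\sum\mathbb E_kZ_k^2)$ are supermartingales. Apply Markov's inequality, a union bound and the Borel–Cantelli lemma. For the last claim, use $t/2$. ∎

When applying Lemma 1, we replace $\zeta_k$ inside $Z_k$ by $\zeta_k\mathbf 1\{|\zeta_k|\le3\sqrt{\log k}\}$. By symmetry, this preserves the conditional mean of $\delta_k$ given the action. We also multiply $Z_k$ by the indicators of any $\mathcal F_k$-measurable bounds already known to hold eventually. Both operations change only finitely many terms.

By Assumption 1, each state is reached within $|S|$ steps with probability at least $c$, however actions are chosen. Otherwise some deterministic policy would have a closed set avoiding that state. Lemma 1 therefore gives:

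**(V)** Eventually, every $I$ with $|I|\ge\log^2n$ contains at least $c|I|$ visits to each state.

**Lemma 2.** *(a) For any random policies $\bar\pi_n$, put $\Omega_n=\max_{n-W\le k\le n}\|\pi_k-\bar\pi_n\|$. Then, almost surely,*
$$|L_n-J(\bar\pi_n)|+\|v_n-V^{\bar\pi_n}\|\le C\Omega_n+o(1).$$

*(b) There are random variables $M_n\ge0$ with $\mathbb P(M_n>x\sqrt a)\le Ce^{-cx^2}$ for which the following holds eventually. If all actions in $[n-W,n)$ are optimal and the bound $U_v$ is inactive there, then*
$$|L_n-J^*|+\|v_n-V^{\pi^*}\|\le M_n+Ca\log n .$$

*Proof.* (a) Fix $\bar\pi=\bar\pi_n$ and let $z_k=(L_k-J(\bar\pi),v_k-V^{\bar\pi})$, omitting the coordinate $s^\circ$. Before clipping, the increment of $z_k$ is $a(k)(B_kz_k+\xi_k)$, where $B_k$ and $\xi_k$ are functions of $(s_k,q(k),s_{k+1})$. Under the stationary law of $\bar\pi$, the mean of $\xi_k$ is zero. Denote the mean of $B_k$ by $\bar B$.

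The matrix $\bar B$ is block triangular, with $L$-block $-1$. Its $v$-block has the quadratic form $-\frac12\mathbb E(x(s_{k+1})-x(s_k))^2$, which is at most $-c\|x\|^2$ because $x(s^\circ)=0$. Weighting the $L$-coordinate by a large constant thus gives a norm with $\langle z,\bar Bz\rangle_*\le-c\|z\|_*^2$, uniformly in $\bar\pi$. Clipping does not increase this norm.

Split $[n-W,n)$ into blocks of length $m\asymp a^{-1/2}$. Within a block, $z_k$ moves by $o(1)$. By Lemma 1, the empirical state frequencies in a block solve the balance equations of $\bar\pi$ up to an error $C\Omega_n+o(1)$. Hence the block averages of $B_k$ and $\xi_k$ are within $C\Omega_n+o(1)$ of $\bar B$ and $0$. So over one block $\|z\|_*^2$ increases by at most $ma(-c\|z\|_*^2+C\Omega_n^2+o(1))$. Iterating proves (a).

(b) Take $\bar\pi=\pi^*$ and $\Pi_k=\prod_{k\le j<n}(I+a(j)\bar B)$. Then $\|\Pi_k\|\le Ce^{-ca(n-k)}$, and
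$$z_n=\Pi_{n-W}z_{n-W}+\sum_{n-W\le k<n}a(k)\Pi_{k+1}\big(\xi_k+(B_k-\bar B)z_k\big).$$
By the Poisson equation for $\pi^*$, each of $\xi_k$ and $B_k-\bar B$ is a sub-Gaussian martingale difference plus a term $\phi(s_k)-\phi(s_{k+1})$ with $\phi$ bounded. Since $\|z_{k+1}-z_k\|\le Ca\sqrt{\log n}$, summation by parts bounds the contribution of the $\phi$-terms by $Ca\log n$.

Let $M_n$ be the norm of the martingale part, with its $k$th term multiplied by $\mathbf 1\{i_k=\pi^*(s_k),\,|L_k|\le2\}$. Its variance proxy is $C\sum_ka^2\|\Pi_{k+1}\|^2\le Ca$. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 1

Here $\eta=b/\lambda$ decays polynomially. The matrix $G(k)$ is block diagonal, and each block preserves the subspace of vectors with zero sum. We work on that subspace.

For a state $s$, let $H_k$ be its block of $G(k)+\lambda(k)I$, and let $P_k=H_k^{-1}$. Writing $\pi(i)=\pi_k(i|s)$, define
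$$\psi^i=e_i-\pi,\qquad F_k=\sum_i\pi(i)\psi^i\psi^{i\top},\qquad \ell_k(i)=\|\psi^i\|_{P_k}^2\le 2/\lambda,$$
$$T_k=\sum_i\pi(i)\ell_k(i)=\operatorname{tr}(P_kF_k),\qquad R_k^2=\sum_i\pi(i)^2\ell_k(i),\qquad y_k=\big(\pi(i)A^{\pi_k}(s,i)\big)_i .$$
Unless a state is specified, these quantities refer to $s=s_k$. Since $y_k=\sum_i\pi(i)A^{\pi_k}(s,i)\psi^i$, we have $\|y_k\|_{P_k}\le CR_k$. Also $T_k^2\le CR_k^2/\lambda$.

**Lemma 3.** *Eventually:*

*(a) $\sum_I\|\theta_{k+1}-\theta_k\|=o(1)$, uniformly over $|I|\le2a/b$;*

*(b) $\sum_IR_k^2\le C(|I|+a^{-1}\log n)$ for every $I$.*

*Proof.* Fix $s$. Sums below run over visits to $s$. For large $k$ we have $\lambda(k+1)\ge(1-a(k))\lambda(k)$. Hence $H_{k+1}\succeq(1-a)H_k+a\psi_k\psi_k^\top$, where $\psi_k$ is restricted to the block of $s$. Taking determinants and using $\lambda I\preceq H_k\preceq CI$, we get
$$\sum_I\min(1,a\ell_k(i_k))\le C\sum_I\log(1+a\ell_k(i_k))\le C(a|I|+\log n).\tag{3}$$
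By Lemma 1,
$$\sum_I\sum_i\pi(i)\min(1,a\ell_k(i))\le C(a|I|+\log n).\tag{4}$$

If $|I|\le2a/b$, both right-hand sides are $O(\log n)$. A step has length at most $b|\delta_k|\sqrt{\ell_k(i_k)/\lambda}$. By (3), only $O(\log n)$ steps have $a\ell_k(i_k)>1$. Applying the Cauchy–Schwarz inequality to the other steps gives
$$\sum_I\|\theta_{k+1}-\theta_k\|\le C\sqrt{\log n}\Big(\eta\log n+b\sqrt{|I|\log n/(a\lambda)}\Big)\le C\sqrt\eta\,\log^2n .$$
This proves (a).

For $j\in[k-a/b,k]$ we have $P_k\preceq2P_j$. We also have $F_k\preceq2F_j$, by (a) and the formula $x^\top F x=\min_t\sum_i\pi(i)(x_i-t)^2$. Thus $T_k\le4T_j$. Average this over the at least $ca/b$ visits $j$ in that interval, and use (4) with $\ell\le(1/a+2/\lambda)\min(1,a\ell)$. We obtain
$$aT_k\le C(b/a+\eta)\log n\le1 .$$
Consequently $\pi(i)\ell_k(i)\le\min(\ell_k(i),1/a)$, and (b) follows from (4). ∎

**Lemma 4.** *Let $z_k=(L_k-J(\pi_k),v_k-V^{\pi_k})$. With the truncation of Appendix A, eventually*
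$$\mathbb E_k\|\pi_{k+1}-\pi_k\|\le CbR_k^2,\tag{5}$$
$$\mathbb E_k[J(\pi_{k+1})-J(\pi_k)]\le-cb\|y_k\|_{P_k}^2+C(\eta+\|z_k\|)\,bR_k^2.\tag{6}$$

*Proof.* The step $x=-b\delta_kP_k\psi^{i_k}$ has length $o(1)$. Differentiating the softmax gives
$$\|\pi_{k+1}-\pi_k\|\le C\sum_i\pi(i)|x^\top\psi^i|\le Cb|\delta_k|R_k\sqrt{\ell_k(i_k)} .$$
Taking expectations proves (5).

Next, $\pi_{k+1}-\pi_k=F_kx+O(x^\top F_kx)$, and $\mu_\pi$ is Lipschitz in $\pi$. So (1) gives
$$J(\pi_{k+1})-J(\pi_k)=\mu_{\pi_k}(s_k)\,y_k^\top x+O(x^\top F_kx).$$
The remainder has conditional mean at most $Cb^2T_k^2\le C\eta bR_k^2$. Finally, $\mathbb E_k[\delta_k\psi^{i_k}]$ differs from $y_k$ by a vector of $P_k$-norm at most $C\|z_k\|R_k$. This proves (6). ∎

**Lemma 5.** *Almost surely, $z_n\to0$ and $\pi_n$ converges to a deterministic policy $f$.*

*Proof.* Consider $I=[n_1,n_2)$ with $b|I|\le1$. By (5) and Lemmas 1 and 3,
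$$\|\pi_{n_2}-\pi_{n_1}\|\le Cb|I|+o(1).$$
Since $bW\to0$, Lemma 2(a) gives $z_n\to0$. Now apply (6), Lemma 3(b), the bound $P_k\succeq cI$, and Lemma 1 with $t=\eta^{-1/2}$. This gives
$$J(\pi_{n_2})-J(\pi_{n_1})\le-cb\sum_I\|y_k\|^2+o(1).$$

Suppose that $\pi(i|s)A^\pi(s,i)=0$ for all $(s,i)$. Any deterministic policy in the support of $\pi$ then has the same advantages as $\pi$. By Assumption 2, $\pi$ is deterministic.

By continuity, (V) and the two displays, we conclude the following for large $n$. If $\pi_n$ is at distance at least $r$ from all deterministic policies, then $J$ falls by a fixed amount in the next $c(r)/b$ steps. Moreover, $J$ never rises by more than $o(1)$ in $1/b$ steps.

So $J(\pi_n)$ makes only finitely many upcrossings of any closed interval that contains no value of a deterministic policy. Hence $J(\pi_n)$ converges, and the distance from $\pi_n$ to the deterministic policies tends to zero. These are finitely many and the steps tend to zero, so $\pi_n$ converges to one of them. ∎

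Fix $f$ and work on the event $\pi_n\to f$. Put $d_k(s)=1-\pi_k(f(s)|s)$ and $d_k=\sum_sd_k(s)$.

**Lemma 6.** *Eventually, $R_n^2\le C\|y_n\|_{P_n}^2$.*

*Proof.* Fix $s$, and let $i$ range over the actions other than $f(s)$. For a visit $k<n$ to $s$, let $w_k=a(k)\prod_{k<j<n}(1-a(j))$ be its weight in $G(n)$. Put
$$g_i=\sum_kw_k\mathbf 1\{i_k=i\},\qquad h_i=g_i+\lambda .$$
The contributions of $G(0)$ and of times before $n-W$ are $o(\lambda)$. We claim that
$$\sum_kw_k\pi_k(i|s)^2=o(h_i).\tag{7}$$

Split $[n-W,n)$ into intervals of length between $a/b$ and $2a/b$. On each one, $w_k$ and $\pi_k(i|s)$ vary by a factor of at most $2$, by Lemma 3(a). There are two kinds of interval.

- Suppose $\pi_k(i|s)\ge C(b/a)\log n$ somewhere in the interval, with $C$ large. By (V) and Lemma 1, action $i$ is played there at least $\frac14\sum\pi_k(i|s)$ times. Since $\pi_k(i|s)\to0$, such intervals contribute $o(g_i)$ to (7).
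- Lemma 1 also gives $\sum_kw_k\pi_k(i|s)\le C(g_i+a\log n)$. So the remaining intervals contribute at most $C(b/a)(g_i+a\log n)\log n$, which is $o(g_i)+o(\lambda)$.

This proves (7).

For $x$ with zero sum, put $x_i'=x_i-x_{f(s)}$. At a visit $k$,
$$x^\top\psi_k=\sum_i\big(\mathbf 1\{i_k=i\}-\pi_k(i|s)\big)x_i' .$$
By (7), the triangle inequality and $\|x\|\asymp\|x'\|$, we get $x^\top H_nx\asymp\sum_ih_i(x_i')^2$. By duality, $\|y\|_{P_n}^2\asymp\sum_iy(i)^2/h_i$ for every $y$ with zero sum.

For each action $j$, the $i$th coordinate of $\pi(j)\psi^j$ has absolute value at most $\pi(i)$. By Assumption 2, $|y_n(i)|\ge c\pi(i)$. The lemma follows. ∎

**Lemma 7.** *Eventually, $d_n\asymp1/(n\eta)$.*

*Proof.* Let $\epsilon_n=\sup_{k\ge n}d_k+n^{-10}$. By Lemmas 4–6, the conditional drift of $J$ is at most $-cbR_k^2$. One step changes $\pi$ and $J$ by at most $Cd_k\eta\sqrt{\log n}$. Apply Lemma 1 once for each dyadic upper bound on $d_k$ down to $n^{-10}$. For $I=[n_1,n_2)\subset[n,4n]$ we obtain
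$$J(\pi_{n_2})-J(\pi_{n_1})\le-c\sum_IbR_k^2+n^{-c}\epsilon_n,\qquad \sum_I\|\pi_{k+1}-\pi_k\|\le C\sum_IbR_k^2+n^{-c}\epsilon_n .$$
Sum over dyadic blocks, and use $\pi_k\to f$ and $|J(\pi_n)-J(f)|\le Cd_n$. This gives
$$\sum_{k\ge n}b(k)R_k^2\le C\epsilon_n,\qquad \epsilon_n\le C(d_n+n^{-10}).\tag{8}$$

Since $\mathbb E_k\|\psi_k\|^2\le Cd_k$, Lemma 1 gives
$$\sum_{k=2n}^{4n}\operatorname{tr}G(k)\le C(n\epsilon_n+\log n).\tag{9}$$
Also $R_k^2\ge c\,d_k(s_k)^2/(\operatorname{tr}G(k)+\lambda)$. By (V) and Lemma 3(a), $\sum d_k(s_k)\ge cn\min d_k$, where the sum and minimum are over $[2n,4n]$. The Cauchy–Schwarz inequality now yields
$$\sum_{k=2n}^{4n}R_k^2\ge\frac{cn(\min d_k)^2}{\epsilon_n+\lambda}.$$
Together with (8), this gives
$$\epsilon_{4n}^2\le\frac{C\epsilon_n(\epsilon_n+\lambda)}{nb}+Cn^{-20}.$$
Hence $\epsilon_{4n}\le\epsilon_n/100+C/(n\eta)$ for large $n$. Iterating proves the upper bound.

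For the lower bound, let $\tau_n=n\eta(n)d_n\le C$. Since $\mathbb E_k\|\theta_{k+1}-\theta_k\|\le C\eta d_k$, Lemma 1 bounds the variation of $\log d_k$ on $[n,2n]$ by $C\eta\sum d_k+o(1)$. This is bounded, so $d_k\le Cd_n$ on $[n,2n]$, and the variation is at most $C\tau_n+o(1)$. Thus
$$\tau_{2n}\ge2^{1-\sigma+\kappa}e^{-C\tau_n-o(1)}\tau_n,$$
and so $\liminf\tau_n\ge c$. ∎

*Proof of Theorem 1.* It remains to show that $f$ is optimal. Write $\theta_{k+1}-\theta_k=-\eta(k)\delta_k\psi_k+\rho_k$. Since $\|P_k-\lambda^{-1}I\|\le\lambda^{-2}\operatorname{tr}G(k)$, we have
$$\mathbb E_k\|\rho_k\|\le C\eta d_k\operatorname{tr}G(k)/\lambda .$$
By (9) and Lemma 7, the sum of these bounds over $[2n,4n]$ is at most $C\log n/(nb)$. Hence $\sum_k\|\rho_k\|<\infty$ almost surely.

Suppose that $A^f(s,j)<0$ for some $(s,j)$. Put $Q_n=\sum_{k<n}\eta(k)\pi_k(j|s)$, where this sum and the next run over visits to $s$. At such a visit, the $j$th coordinate of $-\eta\delta_k\psi_k$ eventually has conditional mean at least $c\eta\pi_k(j|s)$. Its conditional second moment is at most $C\eta^2\pi_k(j|s)$. The martingale strong law gives $\theta_n(s,j)\ge cQ_n-O(1)$. Therefore, for every action $i$,
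$$\sum_k\eta(k)\pi_k(i|s)\mathbf 1\{\theta_k(s,i)\le0\}\le\sum_k\eta(k)\pi_k(j|s)e^{-\theta_k(s,j)}\le O(1)\sum_k(Q_{k+1}-Q_k)e^{-cQ_k}<\infty .$$
The $i$th coordinate of $\eta\delta_k\psi_k$ has conditional mean absolute value at most $C\eta\pi_k(i|s)$. So the total movement of $\theta_k(s,i)$ from nonpositive positions is finite.

Every logit at $s$ is thus bounded below. The logits sum to zero, so they are bounded, which contradicts $\pi_n\to f$. Hence all advantages of $f$ are nonnegative, and $f=\pi^*$ by (1). Lemma 7 gives the rate. ∎

### B.2 Lemmas for Theorems 2 and 3

Now let $\kappa>\sigma$ and $\varsigma>0$, with two actions in each state. Fix a state $s$. Let $p_k$ be the probability of its suboptimal action, and put
$$D_k=\log\frac{1-p_k}{p_k},\qquad\chi_k=\mathbf 1\{s_k=s\}\big(\mathbf 1\{i_k\ne\pi^*(s)\}-p_k\big).$$
The block of $G(k)+\lambda(k)I$ acts on zero-sum vectors as a scalar, which we denote by $2g_k$. With the gain $K_k=b(k)/g_k$, the algorithm reads
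$$D_{k+1}=D_k+K_k\chi_k\delta_k,\qquad g_{k+1}=(1-a(k))g_k+a(k)(\chi_k^2+\iota_k),\tag{10}$$
where $0\le\iota_k\le\lambda(k)/2\le g_k$ for large $k$. Define
$$X_k=K_kp_k,\qquad u_k=a(k)p_k/b(k),\qquad r_k=u_kX_k=a(k)p_k^2/g_k .$$

Playing the optimal action at a visit changes $D$ by $-X\delta$. Let primes denote values at any time after such a visit, up to and including the next visit. By (10) and (V),
$$u'=(1+o(1))\frac{p'}p\,u,\qquad X'=(1+o(1))\frac{p'}p\,\frac X{1+r},\qquad\Big|\log\frac{p'}p\Big|\le X|\delta|.\tag{11}$$

Let $\mathcal E$ be the event that $p_k\le\epsilon_0$ in every state for all large $k$. By Lemma 2(a), we can fix $\epsilon_0\in(0,1/4)$ so that two things hold eventually on $\mathcal E$:

- the bound $U_v$ is inactive;
- the conditional mean of $\delta_k$ under the suboptimal action exceeds that under the optimal action by at least $c$.

By (1), it suffices for (2) to prove $\mathbb P(\mathcal E)=0$. We call a step to $p>\epsilon_0$ an *exit*.

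Put $x_0=(\log n)^{-1/3}$. Call a visit $k\in[n/2,2n]$ a *flash* if the optimal action is played, $|\zeta_k|\le3\sqrt{\log k}$, $X_k\ge x_0$ and $X_{k+1}\ge x_0/2$.

**Lemma 8.** *The following hold almost surely on $\mathcal E$.*

*(a) The sum of $p_k$ over visits with $K_k\ge\log^2k$ is finite. Only finitely many of these visits use the suboptimal action.*

*(b) Eventually $X_k\le2\log^2k$.*

*(c) The number of flashes in $[n/2,2n]$, and the sum of their conditional probabilities, are at most $n^{o(1)}$.*

*Proof.* (a) Visits with $D_k>\log^2k$ contribute a finite sum. At the other visits in question, the suboptimal action with $\delta_k\le-2$ causes an exit, and this has conditional probability at least $cp_k$. There are finitely many exits on $\mathcal E$. Both claims follow from the conditional Borel–Cantelli lemma.

(b) Consider a visit with $X_k\ge\log^2k$. With conditional probability at least $c$, the next visit comes within $\log^2k$ steps and both visits use the optimal action with $\delta\ge1$.

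If $D_k\le X_k$, the first of these steps is an exit. Otherwise $u_k\le1$. Then either the first step is an exit, or (11) gives $X'\ge ce^{X_k}\ge ce^{\log^2k}$. On the other hand, $g_k\ge e^{-Ck}$, so $D'\le D_k\le\log K_k\le Ck$. Hence the second step is an exit.

By Lévy's zero-one law, there are finitely many such visits on $\mathcal E$. Between visits, $X$ changes by a factor $1+o(1)$.

(c) Given an outcome that produces a flash, increase $\zeta_k$ by $h=4\log\log n/(\varsigma x_0)$. This leaves $K_{k+1}$ unchanged and multiplies $e^{-D_{k+1}}$ by at least $\log^4n$. The new outcome is therefore an exit or has $X_{k+1}\ge\log^3n$.

The shift reduces the Gaussian density by a factor of at most $\exp(Ch\sqrt{\log n}+h^2)=n^{o(1)}$. By (b), outcomes of the new kind occur finitely often on $\mathcal E$, so their conditional probabilities are summable. This bounds the conditional probabilities of flashes. Lemma 1 then bounds their number. ∎

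On $[n/2,2n]$, put $\bar g=b(n)/\log^3n$. We say that $s$ turns *cold* when $g_k\le\bar g/2$ and turns *hot* when $g_k\ge\bar g$. Initially it is cold if $g<\bar g$, and hot otherwise. Lemma 8(a) applies to every visit with $g_k<\bar g$.

**Lemma 9.** *Almost surely on $\mathcal E$, each state has at most $n^{o(1)}$ hot episodes in $[n/2,2n]$, each of length at most $n^{\sigma+o(1)}$.*

*Proof.* *Length.* During a hot episode $I$ we have $K_k\le C\log^3n$. At a visit, the increment of $D$ has conditional mean at least $cX_k$, second moment at most $CK_kX_k$, and size at most $\log^4n$. By Lemma 1, $D$ rises by at least $c\sum X_k-C\log^5n$ over $I$, where the sum is over visits.

While $D\ge\log^2n$, the suboptimal action is eventually never played and the steps are at most $n^{-10}$. Since $D\ge0$, the total rise is at most $C\log^4n$. Hence $\sum X_k\le C\log^5n$, and Lemma 1 gives $\sum_IK_k\chi_k^2\le C\log^5n$.

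In a hot episode $\iota_k\le g_k/2$, because $\kappa>\sigma$. So (10) gives
$$\log g_{k+1}-\log g_k\le-a/2+(a/b)K_k\chi_k^2 .$$
As $g$ stays in $[\bar g/4,C]$, summing yields $|I|\le Cb^{-1}\log^5n$.

*Number.* Consider a cold episode that lies between two hot ones. Just before it, $g$ spends at least $c/a$ steps in $(\bar g/2,\bar g)$. By (V) and Lemma 8(a), one of those visits has $p\le Ca$, and hence $u\le1$.

Let $I$ run from that visit to the end of the cold episode. These intervals are disjoint, and only the optimal action is played at $s$ in them. We claim that $u\le n^{o(1)}$ throughout $I$ if $I$ contains no flash.

Call a visit *small* if $X<x_0$, and put $B=\exp(C(\log n)^{1/6})$. By (11):

- At a small visit, $p'/p\le B$ and $X'\le2B/u$.
- At any other visit, the absence of a flash gives $X'<x_0\le X$. So the next visit is small, and $p'/p\le2(1+u)$.

In both cases $u'\le4Bu(1+u)$.

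Take a maximal run of consecutive visits with $u\ge B^2$. Its first four visits have $u\le B^C$. One of its first two visits is small, so $X\le2/B$ from the third visit on. By (11), $r\le2$ from the fourth visit on. At each of these later visits,
$$p'-p\le CpX\sqrt{\log n}\le C(b/a)\sqrt{\log n}\,\log(1+r).$$
They also satisfy $r\ge b/a\gg a\log^2n$. So $\log g$ rises by at least $\frac12\log(1+r)$ from each of them to the next. Since $cb^2/a\le g\le3\bar g$ on this part of the run, $\sum\log(1+r)\le C\log n$. Hence $u\le CB^C+C\log^2n=n^{o(1)}$, which proves the claim.

During the cold episode $g$ rises by at least $\bar g/2$. By (10), $\sum_Iap_k^2\ge c\bar g$, with the sum taken over visits. If there is no flash, the claim gives $\sum_Ip_k\ge n^{-o(1)}$. By parts (a) and (c) of Lemma 8, there are at most $n^{o(1)}$ such intervals. ∎

### B.3 Proof of Theorem 2

Let $\lambda\equiv0$, work on $\mathcal E$, and fix $s$. Put $Y_k=\log K_k-D_k$, so that $X_k=(1-p_k)e^{Y_k}$. Unless the suboptimal action is played at $s$, (10) gives
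$$Y_{k+1}\ge Y_k+\frac{a(k)}2+\mathbf 1\{s_k=s\}(X_k\delta_k-r_k).\tag{12}$$
We will show that the drift $a(k)/2$ cannot be absorbed.

**Step 1: the range of $Y$.** By Lemma 8(a) and (b), eventually $Y_k\le\log k$, and one step lowers $Y$ by at most $\log^3k$. When $Y_k\le-\log^2k$, we have $p_k\le Ce^{Y_k}/b$. At such times the suboptimal action is eventually never played, and (12) raises $Y$ by at least $a(k)/4$. Hence eventually $|Y_k|\le2\log^3k$.

**Step 2: calm times.** Call $k\in[n,2n]$ *calm* if every state is cold throughout $[k-W,k]$, and either $s_k\ne s$ or $X_k<1$. This condition is $\mathcal F_k$-measurable.

By Lemma 8(a), at most $Ca/b$ cold visits have $u_k>1$. At a cold visit with $u_k\le1\le X_k$, a flash has conditional probability at least $c$, by (11). So there are at most $n^{o(1)}$ such visits, by Lemma 8(c). Together with Lemma 9, this shows that there are $n-o(n)$ calm times, forming at most $n^{\sigma-\omega+o(1)}$ intervals.

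Let $m_k$ be the mean TD error of the optimal action at $s$, computed with the critic $(L_k,v_k)$. By Lemma 2(b), eventually at all calm times,
$$|m_k|\le CM_k+Ca\log n\le C_1\sqrt{a\log n}.\tag{13}$$

**Step 3: a convex test function.** Let $a=a(n)$ and $e^{y_0}=\sqrt a\,(\log n)^{-1/4}$. For a large constant $C_2$, define
$$\beta(y)=\Big(C_2\sqrt{a\log n}\;e^{-y}+\frac1{\log n}\Big)\mathbf 1\{y_0\le y\le2\},\qquad\varphi'(y)=\exp\int_{-\infty}^y\beta .$$
Since $\int\beta=O((\log n)^{3/4})$, the function $\varphi$ is convex and $1\le\varphi'\le n^{o(1)}$.

At a calm visit at which the optimal action is played, put $Z_k=\varphi(Y_k+X_k\delta_k)-\varphi(Y_k)$. Put $Z_k=0$ at all other times. At a calm visit $Y_k\le1$, and there are two cases.

- If $Y_k<y_0$, then $\varphi'(Y_k)=1$. Convexity gives $\mathbb E_kZ_k\ge-|m_k|e^{y_0}$.
- If $Y_k\ge y_0$, then $\varphi''\ge\varphi'(Y_k)\beta(Y_k)/e$ on $[Y_k,Y_k+1]$. Also $\delta_k\in[\frac12,1]$ with probability at least $c$. By convexity, (13) and the choice of $C_2$,
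$$\mathbb E_kZ_k\ge(1-p_k)\,\varphi'(Y_k)\big(c\beta(Y_k)X_k^2-|m_k|X_k\big)\ge\frac{cX_k^2}{\log n}.$$

In both cases $|Z_k|\le n^{o(1)}$ and $\mathbb E_kZ_k^2\le n^{o(1)}X_k^2$. Apply Lemma 1 with $t=n^{-(1-\omega)/2}$. The variance term is $o(a)$ per step in the first case, and it is absorbed by the drift in the second. Thus
$$\sum_kZ_k\ge-\sqrt a\,(\log n)^{-1/4}\sum_{k\text{ calm}}|m_k|-o(na).$$
By Fatou's lemma, $\liminf_n(n\sqrt a)^{-1}\sum_{k=n}^{2n}M_k<\infty$ almost surely. With (13), this gives $\sum_kZ_k\ge-o(na)$ along a subsequence of $n$.

**Step 4: the contradiction.** By Lemma 8(a), the sum of $r_k$ over calm visits is at most $Ca/b$. Along the subsequence, (12) therefore gives
$$\sum_{k\text{ calm}}\big(\varphi(Y_{k+1})-\varphi(Y_k)\big)\ge cna-o(na)-n^{\sigma-\omega+o(1)}\ge cn^{1-\omega}.$$
The left-hand side telescopes over the calm intervals. By Steps 1 and 2, it is at most $n^{\sigma-\omega+o(1)}$. This is impossible because $\sigma<1$. Hence $\mathbb P(\mathcal E)=0$. ∎

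### B.4 Proof of Theorem 3

Put $\nu=\kappa-\sigma$, so that $K_k\le Ck^\nu$. Let $\Phi_k=e^{D_k}+D_k$. The derivative of $e^D+D$ is $1/p$. So at a visit where the action of probability $1-p_k$ is played and $X_k|\delta_k|\le1$,
$$\Phi_{k+1}-\Phi_k+K_k\delta_k\asymp K_k^2p_k\delta_k^2.\tag{14}$$

Choose $s\ne s^\circ$. While $U_v$ is inactive, $\delta_k\mathbf 1\{s_k=s\}=(v_{k+1}(s)-v_k(s))/a(k)$. If there is only one state, the same identity holds with $L$ in place of $v(s)$.

Suppose that only the action of probability $1-p_l$ is played at $s$ during $[j,k)$, and that $\sum r_l\le1$ over these visits. The weights $K_l/a(l)$ are at most $Cl^{\nu+\omega}$. Their relative decrease in one step is at most $C/l+r_l\mathbf 1\{s_l=s\}$. So their total variation is $O(k^{\nu+\omega})$, and summation by parts gives
$$\Big|\sum_{j\le l<k}K_l\delta_l\mathbf 1\{s_l=s\}\Big|\le Ck^{\nu+\omega}.\tag{15}$$

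*(i)* Work on $\mathcal E$. By Lemmas 8(a) and 9, there are cold visits $j\to\infty$ with $jp_j\to0$. Fix a small $\tau>0$. Follow the process from time $j$ for as long as $k\le\tau/p_j$ and $p_k\in[p_j/2,2p_j]$.

By induction, using (10) and Lemma 8(a), we have $K_k\ge\log^2k$ throughout this period, and the suboptimal action is not played at $s$. Also $X_k|\delta_k|=o(1)$. Moreover,
$$\sum r_l\le Ck^{\kappa-1-\omega}=o(1),$$
because $\kappa\le\sigma+1/2<1+\omega$. Now use (14), (15), the bound $\sum_{l\le k}\delta_l^2\le Ck$, and $\nu\le\min(1/2,1-\omega)$. We obtain
$$p_j|\Phi_k-\Phi_j|\le Cp_jk^{\nu+\omega}+Cp_j^2k^{1+2\nu}\le C\tau .$$
For small $\tau$, it follows that $p_k$ stays in $[p_j/2,2p_j]$ until time $\tau/p_j$. By (V), the visits in $[j,\tau/p_j]$ contribute at least $c\tau$ to the series in Lemma 8(a). This happens for arbitrarily large $j$, which contradicts the convergence of that series. Hence $\mathbb P(\mathcal E)=0$.

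*(ii)* Exchange the roles of the two actions, so that $p_k$ is the probability of the better one. Since $\sigma-\omega<1/2<\nu$, we can choose $\beta\in(\omega,1/2)$ with
$$\beta+\nu>1,\qquad2\beta+\nu>1+\sigma-\omega .$$

Run the recursions with the worse action forced at every step. Then $(L_k,\delta_k)$ does not depend on $\theta_0$. For some deterministic $n_0$, the following event has positive probability: $|L_k|\le C$ and $|\delta_k|\le C\sqrt{\log(k+2)}$ for all $k$, and $\sum_{k/2\le l<k}\delta_l^2\ge ck$ for all $k\ge n_0$.

We show that on this event $\Phi_k\ge k^{\beta+\nu}$ for all $k$, provided $D_0$ is large. Suppose that the first failure is at time $k$. Taking $D_0$ large makes $k$ as large as we wish.

On $[k/4,k)$ we have $p_l\le Ck^{-\beta-\nu}$, so $p_l^2=o(\lambda(l))$. On $[k/2,k)$ it follows that $K_l\asymp k^\nu$ and $X_l|\delta_l|=o(1)$, and that
$$\sum r_l\le Ck^{1+\sigma-\omega-2\beta-\nu}=o(1).$$
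Thus (14) and (15) apply on this interval. There are two cases.

- If $\Phi_l\ge2k^{\beta+\nu}$ for some $l\in[k/2,k)$, then $\Phi_k\ge2k^{\beta+\nu}-Ck^{\omega+\nu}$.
- Otherwise $p_l\ge ck^{-\beta-\nu}$ throughout the interval, and so $\Phi_k\ge ck^{1-\beta+\nu}-Ck^{\omega+\nu}$.

Since $\omega<\beta<1/2$, both bounds exceed $k^{\beta+\nu}$, a contradiction.

Therefore $\sum_kp_k<\infty$ with positive probability in the forced process. The actual algorithm follows such a trajectory with probability $\mathbb E\prod_k(1-p_k)>0$. ∎

### B.5 Proof of Corollary 2

Reduce $\epsilon_0$ if necessary. On $\mathcal E$, the argument of Lemma 2(a) shows that eventually $U_l(n)\le\alpha_l-c$ for every $l$. Since $\sum_nc(n)=\infty$, all the multipliers then reach zero and stay there. So on $\mathcal E$, the recursions of C-NAC eventually coincide with those of Algorithm 1.

The multipliers are bounded, so the exit estimates in Lemma 8 are unchanged. In the definition of $M_n$, include the indicator that the multipliers vanish. The proof of Theorem 2 then gives $\mathbb P(\mathcal E)=0$. ∎
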